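# A DIRECT PROOF OF THE IOFFE–YUDIN FORMULA ON A NONATOMIC PROBABILITY SPACE

Claude

*Autonomous unpublished manuscript*

Ioffe and Yudin ([1], Theorem 1) expressed the least probability of entering a random set, subject to two chance constraints, as a maximum of seven numbers. This note proves their formula by writing down an optimal decision. Their description of the solutions ([1], Theorem 2) follows at once. The measure is assumed nonatomic. This hypothesis is not printed in [1], but the formula is false without it.

The note [1] contains no proofs and refers to the methods of Ioffe and Tikhomirov for integral functionals. The standard argument of this kind obtains convexity from Lyapunov's theorem and then passes to the dual problem (see [3], §1.1, for its history). Here one would still have to maximize a piecewise linear function of two multipliers and show that the primal minimum is attained. The proof below replaces all these steps by one table and a calculation in two cases. It needs neither Lyapunov's theorem nor any duality theorem, even that of linear programming. Ioffe and Yudin also published a longer paper [2]. I have not seen its text, so the comparison is with the route just described.

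**1°.** Let $(\Omega,F,p)$ be a probability space and $X,Y$ separable Banach spaces. The data are nonempty sets $G_0(\omega),G_1(\omega),G_2(\omega)\subset X$ with graphs in $\mathcal B(X)\otimes F$, and numbers $\alpha_1,\alpha_2\in[0,1]$. We suppose that $G_0(\omega)\ne X$ almost surely. This covers the Borel graphs of [1], and $\Omega$ need not be compact.

A *rule* is a measurable map $x:\Omega\to X$. Let $A(\omega):X\to Y$ be linear operators such that $Ax$ is measurable for every rule. Let $Y$ be ordered, let $b\in Y$, and write $M$ for the (Bochner) expectation.

**Problem I.** Find the infimum $S_1$ of

$$P\{x(\omega)\in G_0(\omega)\}\tag{1}$$

over the rules satisfying

$$P\{x(\omega)\in G_i(\omega)\}\ge\alpha_i,\qquad i=1,2,\tag{2}$$

$$M(Ax)\le b.\tag{3}$$

**Problem II.** Find the infimum $S_2$ of (1) subject to (2) alone.

We may take $F$ complete, since a rule measurable for the completion agrees almost surely with an $F$-measurable one. Two standard facts are used.

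(A) If $p$ is nonatomic, every event $E$ contains an event of any prescribed probability in $[0,p(E)]$ (Sierpiński [4]).

(B) If the graph of $\Gamma(\omega)\subset X$ lies in $\mathcal B(X)\otimes F$, then $\{\omega:\Gamma(\omega)\neq\emptyset\}$ is an event, and on it there is a measurable choice $x(\omega)\in\Gamma(\omega)$ ([5], Theorems III.22 and III.23).

Fact (B) serves only to make the events and choices below measurable.

**2°.** We use the nine situations of [1]. Let $\Omega_1$ be the event $G_1\cap G_2\not\subset G_0$, and divide its complement as follows.

| Which of $G_1,G_2$ lie in $G_0$ | neither | only $G_2$ | only $G_1$ | both |
|---|---|---|---|---|
| $\emptyset\ne G_1\cap G_2\subset G_0$ | $\Omega_2$ | $\Omega_3$ | $\Omega_4$ | $\Omega_5$ |
| $G_1\cap G_2=\emptyset$ | $\Omega_6$ | $\Omega_7$ | $\Omega_8$ | $\Omega_9$ |

Write $p_j$ for the probability of $\Omega_j$ and $\chi_j$ for its indicator. A string of subscripts denotes a sum, as in $p_{59}=p_5+p_9$. No point belongs to both $G_1$ and $G_2$ in the last row, so (2) is possible only if

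$$\alpha_1+\alpha_2+p_{6789}\le2.\tag{4}$$

Put

$$u=\alpha_1-p_{12367},\qquad v=\alpha_2-p_{12468},$$

$$w=u+v+p_{26}=\alpha_1+\alpha_2-1-p_1+p_{59},$$

$$d_1=u-p_{459}=\alpha_1-1+p_8,\qquad d_2=v-p_{359}=\alpha_2-1+p_7.$$

In this notation the numbers (I)–(VII) of [1] are, in order,

$$w-p_5,\quad v,\quad w-p_5+d_1,\quad u,\quad w-p_5+d_2,\quad w/2,\quad 0.\tag{5}$$

Let $s$ be the largest of them. Interchanging the two constraints swaps $\Omega_3$ with $\Omega_4$, $\Omega_7$ with $\Omega_8$, $u$ with $v$, and $d_1$ with $d_2$. It leaves $s$ unchanged.

**Theorem 1.** *If $p$ is nonatomic and (4) holds, then Problem II has an optimal rule and $S_2=s$.*

For a given rule, let $\varphi_i$ be the indicator of $\{x(\omega)\in G_i(\omega)\}$. The seven equations of [1] are the cases of equality in

$$\begin{aligned}
&\text{(I)}&\varphi_1+\varphi_2-\varphi_0&\le1+\chi_1-\chi_9,\\
&\text{(II)}&\varphi_2-\varphi_0&\le\chi_{12468},\\
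&\text{(III)}&2\varphi_1+\varphi_2-\varphi_0&\le2+\chi_1-\chi_{89},\\
&\text{(IV)}&\varphi_1-\varphi_0&\le\chi_{12367},\\
&\text{(V)}&\varphi_1+2\varphi_2-\varphi_0&\le2+\chi_1-\chi_{79},\\
&\text{(VI)}&\tfrac12(\varphi_1+\varphi_2)-\varphi_0&\le\tfrac12(1+\chi_1-\chi_{59}),\\
&\text{(VII)}&-\varphi_0&\le0.
\end{aligned}\tag{6}$$

**Theorem 2.** *Under the same hypotheses, if $s$ is the $k$-th number in (5), then every optimal rule gives equality almost surely in the $k$-th line of (6).*

**3°. Proof of Theorems 1 and 2.**

*The lower bound.* This part is the familiar Neyman–Pearson argument, with multipliers taken from the equations of [1]. Every rule satisfies (6):

- (VII) is trivial. (II) and (IV) hold because the relevant $G_i$ lies in $G_0$ wherever the right side vanishes.
- (I) is trivial on $\Omega_1$. Elsewhere $G_1\cap G_2\subset G_0$, so its left side is at most 1. On $\Omega_9$ it is at most 0, since $G_1,G_2$ are disjoint subsets of $G_0$.
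- (III) is, off $\Omega_8$, the sum of (I) and $\varphi_1\le1$. On $\Omega_8$ it is the sum of (IV) and $\varphi_1+\varphi_2\le1$. Line (V) is symmetric.
- (VI) is the average of (I) and (VII) off $\Omega_5$, and of (II) and (IV) on $\Omega_5$.

Take expectations in the $k$-th line and use (2). We find that $M\varphi_0$ is at least the $k$-th number in (5), and can equal it only if that line is an equality almost surely. Both theorems therefore follow once we exhibit a rule satisfying (2) with $M\varphi_0\le s$.

*The rule.* By (4), $d_1+d_2\le0$, so by symmetry we may assume $d_2\le0$. For $j=2,3,4,5,8,9$, use (A) to take an event $T_j\subset\Omega_j$ of probability $t_j\in[0,p_j]$, to be fixed below. The rule may enter $G_0$ only on these events. By (B), choose $x(\omega)$ in the set shown in the table. Each of these sets is almost surely nonempty in its situation. The symbol $G_*$ means that either $G_1$ or $G_2$ may be used.

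| $j$ | on $\Omega_j$, outside $T_j$ | on $T_j$ |
|---|---|---|
| 1 | $(G_1\cap G_2)\setminus G_0$ | — |
| 2 | $G_*\setminus G_0$ | $G_1\cap G_2$ |
| 3 | $G_1\setminus G_0$ | $G_1\cap G_2$ |
| 4 | $G_2\setminus G_0$ | $G_1\cap G_2$ |
| 5 | $X\setminus G_0$ | $G_1\cap G_2$ |
| 6 | $G_*\setminus G_0$ | — |
| 7 | $G_1\setminus G_0$ | — |
| 8 | $G_2\setminus G_0$ | $G_1$ |
| 9 | $X\setminus G_0$ | $G_*$ |

Thus $M\varphi_0\le\tau$, where $\tau=t_{234589}$. The starred cells have total probability $r=p_{26}-t_2+t_9$. The other cells leave the two constraints short by at most

$$e_1=\alpha_1-p_{137}-t_{2458},\qquad e_2=\alpha_2-p_{148}-t_{235}+t_8.$$

Write $a^+=\max(a,0)$. If $e_1^++e_2^+\le r$, we obtain (2) by assigning to $G_1$ a part of the starred cells of probability $e_1^+$, and the rest to $G_2$. This condition says that each of $e_1$, $e_2$, $e_1+e_2$ is at most $r$, that is,

$$t_{459}+t_8\ge u,\qquad t_{359}-t_8\ge v,\qquad \tau+t_5-t_8\ge w.\tag{7}$$

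It remains to satisfy (7) with $\tau\le s$.

*Case $s\le p_{59}$.* Take $t_5=\min(s,p_5)$, $t_9=s-t_5$, and all other $t_j=0$. Then $\tau=s$, and the left sides of (7) are $s$, $s$ and $\min(2s,s+p_5)$. So (7) holds by the definition of $s$.

*Case $s>p_{59}$.* Start from

$$t_5=p_5,\quad t_9=p_9,\quad t_8=d_1^+,\quad t_4=(p_4+d_1)^+-t_8,\quad t_3=(p_3+d_2+t_8)^+,\quad t_2=0.$$

Each $t_j$ lies in $[0,p_j]$, because $d_1\le p_8$ and $d_2+t_8=\max(d_2,d_1+d_2)\le0$. The first two inequalities of (7) hold, since $u=p_{459}+d_1$ and $v=p_{359}+d_2$. Moreover,

$$\tau=p_{59}+(u-p_{59})^++(v-p_{59}+t_8)^+.$$

If $u\le p_{59}$, then $t_8=0$ and $\tau=\max(p_{59},v)\le s$. Otherwise $\tau=\max(u,\ u+v-p_{59}+t_8)$. This too is at most $s$, because

$$u+v-p_{59}+t_8\le w-p_5+t_8\le s.\tag{8}$$

Indeed, the middle term is the larger of the first and third numbers in (5).

Now raise $t_2,t_3,t_4$ within their ranges until either $\tau=s$ or all three reach their upper bounds. The first two inequalities of (7) persist. If $\tau=s$, the third follows from (8). Otherwise its left side is $p_{2345}+p_{59}$, and it is exactly condition (4). ∎

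**Remark.** Nonatomicity cannot be omitted. Let $\Omega$ be a single point, $X=\mathbb R$, $G_0=G_1=G_2=\{0\}$ and $\alpha_1=\alpha_2=\frac12$. Then $s=\frac12$ but $S_2=1$. For arbitrary $p$, both theorems hold for randomized rules: apply them to the product of $\Omega$ with $[0,1]$ under Lebesgue measure.

**4°.** The formula carries over to Problem I. As in [1], call a sequence of rules $x_k$ *nearly admissible* if $\liminf P\{x_k\in G_i\}\ge\alpha_i$ for $i=1,2$, and the distance from $M(Ax_k)$ to $\{y:y\le b\}$ tends to zero. Let $S$ be the infimum of $\liminf P\{x_k\in G_0\}$ over such sequences.

**Theorem 3.** *Let $p$ be nonatomic.*

*a) If a nearly admissible sequence exists, then $S=S_2=s$.*

*b) If $Y$ is finite-dimensional, some rule satisfies (3), $\alpha_1,\alpha_2<1$, and (4) is strict, then $S_1=S_2=s$.*

This corresponds to Theorem 4 of [1], where the equality $S_1=S_2$ is asserted without the strict inequalities. Some restriction is necessary. On any probability space take $X=Y=\mathbb R$, $A=1$, $b=0$, $G_0=\{0\}$, $G_1=G_2=\{0,1\}$ and $\alpha_1=\alpha_2=1$. The rule $x=1$ gives $S_2=0$, whereas (2) and (3) force $x=0$ almost surely, so $S_1=1$.

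**Proof.** The idea of correcting the expectation on a small event comes from [1], Theorem 5. We carry it out by the usual approximation with simple functions.

Let $L$ be the linear space of all expectations $M(Ax)$. Given $y=M(Ax)\in L$ and $0<\varepsilon\le1$, choose a simple function $f$ with $M\|Ax-f\|\le\varepsilon^2$. By (A), some event $E$ occupies the fraction $\varepsilon$ of each level set of $f$. The rule $z=\varepsilon^{-1}1_Ex$ vanishes outside an event of probability $\varepsilon$, and

$$\|M(Az)-y\|=\bigl\|M[(\varepsilon^{-1}1_E-1)(Ax-f)]\bigr\|\le\varepsilon.\tag{9}$$

Note also that for any rule $x$ we can make $Ax$ integrable by setting $x=0$ on an event of arbitrarily small probability, namely where $\|Ax\|$ is large.

a) Along any nearly admissible sequence $x_k$, take expectations in (6) and in $\varphi_1+\varphi_2\le2-\chi_{6789}$. Passing to the limit gives $S\ge s$ and (4).

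Conversely, let $x^*$ be optimal for Problem II. Change it on an event of probability at most $1/k$ to a rule $x_k^*$ with $Ax_k^*$ integrable. Take $z_k$ from (9) with $y=M(Ax_k)-M(Ax_k^*)$ and $\varepsilon=1/k$. Then $x_k^*+z_k$ differs from $x^*$ with probability at most $2/k$, and $M(A(x_k^*+z_k))$ is within $1/k$ of $M(Ax_k)$. This sequence is nearly admissible and shows that $S\le s$.

b) Apply (9) to each vector of a basis of $L$. For small $\varepsilon$ the resulting vectors again form a basis. Hence every $y\in L$ equals $M(Az)$ exactly for some $z$ vanishing outside an event of arbitrarily small probability.

Fix $y_0\in L$ with $y_0\le b$. For small $\delta>0$, Theorem 1 supplies an optimal rule for the levels $\alpha_i+2\delta$. Make $Ax$ integrable and then correct its expectation to $y_0$, each time changing the rule with probability at most $\delta$. The result satisfies (2) and (3). Raising the levels increases each number in (5) by at most $6\delta$, so $S_1\le s+8\delta$. Letting $\delta\to0$ and using $S_1\ge S_2=s$ completes the proof. ∎
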